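# A TRIGONOMETRIC POLYNOMIAL LAGRANGIAN WITH NO COMPUTABLE MATHER MEASURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a Lagrangian $\frac12|v|^2+A(x)\cdot v-V(x)$ on $\mathbb T^{38}$, with $A$ and $V$ trigonometric polynomials with rational coefficients, for which no algorithm approximates a minimizing measure to prescribed accuracy. No viscosity solution of its critical Hamilton-Jacobi equation is computable either. Both facts follow from a realization theorem. That theorem also characterizes the sets of rotation vectors of minimizing measures of such Lagrangians, when the dimension is unrestricted: up to constant coordinates, they are exactly the nonempty effectively closed compact convex sets. The two noncomputability results extend, in higher dimension and in a rational cohomology class, to a mechanical Lagrangian with an analytic potential given in closed form.

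**Mathematics Subject Classification.** 37J51, 03D78, 49L25, 65K10.

*Keywords and phrases.* Mather problem, minimal measures, linear programming, computability, weak KAM theory.

## 1. Introduction

Mather's variational problem [18] is an infinite dimensional linear program [7]. Granieri [12] approximated it by finite dimensional ones, with the aim of recovering a minimizing measure from their solutions. For related schemes the minimal value converges at an explicit rate [2,11]. The minimizers, in general, are only known to converge along subsequences and without an error bound. We show that no analysis and no choice of scheme can provide a computable bound, even for one fixed Lagrangian described by finitely many rational numbers.

### 1.1. Mather's problem

On $\mathbb T^N=\mathbb R^N/\mathbb Z^N$ we consider
$$L(x,v)=\tfrac12|v|^2+A(x)\cdot v-V(x),\qquad H(x,p)=\tfrac12|p-A(x)|^2+V(x),\tag{1.1}$$
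with $A,V$ smooth. A *rational trigonometric polynomial* is a polynomial with rational coefficients in the functions $\cos2\pi x_i$, $\sin 2\pi x_i$. A vector field is *trigonometric* if its components are of this type. We call $L$ *trigonometric* if $V$ and the components of $A$ are.

A compactly supported probability measure $\mu$ on $\mathbb T^N\times\mathbb R^N$ is *closed* if $\int\nabla f\cdot v\,d\mu=0$ for all $f\in C^1(\mathbb T^N)$. Its action is $\mathcal A(\mu)=\int L\,d\mu$ and its rotation vector is $\int v\,d\mu$. Mather's problem is
$$\beta(Q)=\min\Big\{\mathcal A(\mu)\ :\ \mu\text{ closed},\ \int v\,d\mu=Q\Big\}.\tag{1.2}$$
The convex conjugate $\alpha$ of $\beta$ is the effective Hamiltonian.

By a *minimizing measure* we mean a closed measure of least action, with no constraint on $Q$. Its action is $-\alpha(0)$. Other cohomology classes are treated by replacing $L$ with $L-P\cdot v$. The rotation vectors of the minimizing measures form the *flat*
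$$\mathcal F(L)=\operatorname{argmin}\beta=\partial\alpha(0).$$
The *Mather set* is the closure of the union of their supports, projected to $\mathbb T^N$.

We use the following standard facts [5,6,8].

- **(F1)** $\alpha(P)=\inf_{u\in C^\infty}\max_xH(x,P+\nabla u)$.
- **(F2)** $-\alpha(0)$ is the infimum of $\frac1T\int_0^TL(\gamma,\dot\gamma)\,dt$ over all $T>0$ and all closed piecewise $C^1$ curves $\gamma:[0,T]\to\mathbb T^N$.
- **(F3)** The critical equation $H(x,\nabla u)=\alpha(0)$ has viscosity solutions. If $u$ is one of them, every point is the endpoint $\gamma(0)$ of a $C^1$ curve $\gamma:(-\infty,0]\to\mathbb T^N$ such that, for all $t>0$,
$$u(\gamma(0))-u(\gamma(-t))=\int_{-t}^0\big(L(\gamma,\dot\gamma)+\alpha(0)\big).$$

### 1.2. Computability

We refer to [21,23]. A real number is *computable* if an algorithm, given $n$, returns a rational number within $1/n$ of it. Computable continuous functions on $\mathbb T^N$ are defined in the same way, using rational trigonometric polynomials and the uniform norm. For probability measures on $\mathbb T^N$ we use the Wasserstein distance $W_1$ and *rational measures*, that is, measures with finitely many rational atoms and rational weights.

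A set $E\subset\mathbb R^d$ is *effectively closed* if its complement is the union of a computable sequence $B_1,B_2,\dots$ of open boxes with rational vertices. Thus one can certify that a point is outside $E$, but there need be no bound on the time this takes.

### 1.3. Description of the results

The main result is Theorem 2.1. It says that every nonempty effectively closed subset of a fixed cube of $\mathbb R^d$ is the image, under a fixed elementary map, of the Mather set of a trigonometric Lagrangian on $\mathbb T^{2d+36}$. We deduce the following.

- For one trigonometric Lagrangian on $\mathbb T^{38}$, no algorithm finds a minimizing measure, or a point of the Mather set, to prescribed accuracy. The same holds for the solutions of (1.2) at a suitable rational $Q$ (Thm. 3.1).
- For this Lagrangian no viscosity solution of the critical equation is computable (Thm. 3.2).
- Up to constant coordinates, the flats of trigonometric Lagrangians of arbitrary dimension are exactly the nonempty effectively closed compact convex sets (Thm. 3.3).
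- The statements on minimizing measures and viscosity solutions also hold for some $\frac12|v|^2-V(x)-P\cdot v$ in higher dimension. Here $P$ is rational and $V$ is analytic and given by a finite formula, but $V$ is not claimed to be a trigonometric polynomial (Thm. 3.4).

The closest earlier result we know is due to Galatolo, Hoyrup and Rojas [9], who found a computable map with no computable invariant measure. See [10] for computability in ergodic optimization. When the data are merely computable, an infinite list of obstructions can be written into them. This is impossible for a trigonometric polynomial, so the dynamics has to generate the list.

Polynomial flows on compact manifolds can simulate Turing machines [3]. Such a simulation controls selected orbits, whereas Mather's problem sees all recurrent orbits, including the limits of long computations. Our theorems are closer in spirit to those of Myers [20] on tile sets with no computable tiling and of Hochman and Meyerovitch [13] on entropies of shifts of finite type.

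Several ingredients are borrowed.

- Recursive calls that force a machine to compute from every configuration go back to Hooper [14]. Our version follows the reversible machines of [4,16]. Jeandel [15] used Hooper's method to obtain a Turing machine whose infinite runs all start from noncomputable configurations.
- The coding of stacks by Cantor sets is as in [19], and the clocked pair of registers is as in [1].
- The Lagrangian of a vector field is due to Mañé [17]. The passage to potentials is an explicit variant of Tao's embedding [22].

What makes polynomial data possible here is that the stacks are operated by the monodromy of a complex linear differential equation. Monodromy depends only on a homotopy class. The stack operations therefore remain exact when the control is replaced by a polynomial approximation.

## 2. Realization of effectively closed sets

Fix $d\ge1$ and set
$$I=\big[-\tfrac1{36},\tfrac1{36}\big]^d,\qquad a(\xi)=\tfrac1{36}(\sin2\pi\xi_1,\dots,\sin2\pi\xi_d)\quad(\xi\in\mathbb T^d).$$
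When $\xi$ is a group of coordinates of a larger torus, we regard $a$ as a function on that torus.

**Definition 2.1.** A Lagrangian (1.1) *realizes* a set $E\subset I$ if there are a smooth vector field $X$, a compact set $Z\subset\mathbb T^N$ and a computable function $u_0\in C^1(\mathbb T^N)$ such that:

1. $L(x,v)-\nabla u_0(x)\cdot v\ge0$, with equality if and only if $x\in Z$ and $v=X(x)$;
2. the $\xi$-component of $X$ vanishes on $Z$;
3. the values of $a$ on the forward orbits of $X$ contained in $Z$ are exactly the points of $E$.

**Lemma 2.1.** *Let $L$ realize $E\ne\emptyset$. Then $\alpha(0)=0$, and the minimizing measures are the lifts to the graph of $X$ of the invariant probability measures carried by $Z$. All of them are concentrated on $\{a\in E\}$. For every $a_0\in E$, one of them is concentrated on $\{a=a_0\}$.*

*Proof.* For closed $\mu$ we have $\mathcal A(\mu)=\int(L-\nabla u_0\cdot v)\,d\mu\ge0$. Equality holds exactly when $\mu$ is the lift of a measure $\nu$ carried by $Z$. Such a lift is closed if and only if $\int Xf\,d\nu=0$ for all $f\in C^1$, that is, if and only if $\nu$ is invariant. The support of $\nu$ is then a union of orbits contained in $Z$, so $a\in E$ on it. Conversely, the time averages along a forward orbit in $Z\cap\{a=a_0\}$ accumulate at an invariant measure carried by this set. □

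**Theorem 2.1.** *Every nonempty effectively closed set $E\subset I$ is realized by a trigonometric Lagrangian on $\mathbb T^{2d+36}$. This Lagrangian can be chosen so that every minimizing measure $\mu$ has rotation vector*
$$\Big(\int a\,d\mu,\ 1,\ 0,\dots,0\Big).\tag{2.1}$$

The proof occupies the rest of this section. We build a machine that tests whether $a\in E$, turn it into a trigonometric vector field, and then penalize the orbits that fail the test.

### 2.1. The machine

Let $\|\cdot\|$ be the distance to $\mathbb Z^d$ in the maximum norm, and let $\Delta=(\frac1{30}\mathbb Z/\mathbb Z)^d$. A sequence $(\omega_n)_{n\ge0}$ in $\Delta$ is a *code* of $a\in I$ if, for some $\vartheta\in\mathbb T^d$,
$$\|\omega_n-\vartheta-na\|\le\tfrac1{30}\qquad\text{for all }n\ge0.$$

A *machine* has finitely many states, a finite alphabet $\Sigma\supset\Delta$, a window length $k\ge1$, and eight stacks. Each stack holds an infinite word, whose first letter is its top.

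A *rule* $r$ consists of states $s_r,s_r^+$, words $p_{r,1},\dots,p_{r,8}$ of length $k$, and finite words $p^+_{r,1},\dots,p^+_{r,8}$. It applies when the state is $s_r$ and stack $j$ begins with $p_{r,j}$ for each $j$. It changes the state to $s_r^+$ and replaces each prefix $p_{r,j}$ by $p_{r,j}^+$. At most one rule applies to a configuration. If none does, the machine stops.

Stack 1 is the *input*. Every rule $r$ just removes its first letter $\omega(r)$, which is required to lie in $\Delta$.

**Lemma 2.2.** *There is a machine with the following property. Let $\omega$ be a code of $a\in I$. Then $a\in E$ if and only if the machine has an infinite run with input $\omega$, for some initial state and some initial content of the other stacks.*

*Proof.* *Step 1: the checker.* Let $B_1,B_2,\dots$ enumerate the complement of $E$. For letters $b_1,b_2,\dots\in\Delta$ put
$$C_n(b)=\big\{a'\in I:\ \|b_{j+1}-b_j-3^{j+1}a'\|\le\tfrac1{15}\ \text{ for }1\le j<n\big\}.$$
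These sets decrease, and each is a finite union of closed rational boxes.

Their intersection has at most one point. Indeed, let $t$ be a coordinate of the difference of two of its points. Then $9|t|\le\frac12$, and $\|3^jt\|\le\frac2{15}$ for $j\ge2$. Since $3\cdot\frac2{15}<\frac12$, induction gives $3^j|t|\le\frac2{15}$ for all $j\ge2$. So $t=0$.

The *checker* is a deterministic program that receives one letter $b_n$ at each step. It stops if it finds an $n$ with
$$C_n(b)\subset B_1\cup\dots\cup B_n.\tag{2.2}$$
This inclusion is decidable, and once true it remains true for larger $n$.

Four stacks suffice for the checker. Two serve as a Turing tape and two as buffers, and incoming letters are pushed on the active buffer. In each round the checker exchanges the roles of the buffers, empties the inactive one onto the tape, and tests (2.2) for the letters on the tape. It starts with a marker $\bot$ on top of each of its stacks. It never removes these markers and never looks below them.

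If $a\in E$, the checker does not stop on any word $b_1\dots b_n$ with $a\in C_n(b)$. If $a\notin E$, it stops on every infinite word with $a\in\bigcap_nC_n(b)$, because the compact sets $C_n(b)$ shrink to $a$. By König's lemma there is then a number $g(a)$ such that it stops on every word of length $n\ge g(a)$ with $a\in C_n(b)$.

*Step 2: the program.* The three remaining stacks are a journal $J$ and two stacks $T_+,T_-$, which hold *tokens* and markers $\#$. For $\sigma=\pm$, the procedure $\mathrm{Call}(\sigma)$ is as follows.

1. **Enter.** Push $\#$ on $T_{-\sigma}$. Save on $J$ the caller's return point and the state of its checker. Start a new checker by pushing $\bot$ on the four checker stacks.
2. While $T_\sigma$ has a token on top, execute $\mathrm{Call}(-\sigma)$ and then **Advance**: move a token from $T_\sigma$ to $T_{-\sigma}$, perform one step of the checker on the current input letter, and record on $J$ how to undo that step.
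3. While $T_{-\sigma}$ has a token on top, **Retreat**: move a token back to $T_\sigma$ and undo one step of the checker, removing its record from $J$. Then execute $\mathrm{Call}(-\sigma)$.
4. **Exit.** Remove $\#$ from $T_{-\sigma}$, requiring that a token lie directly below it. Remove the four markers $\bot$. Resume the caller, with sign $-\sigma$, from the data popped from $J$.

Each of Enter, Advance, Retreat and Exit changes a bounded number of letters. We take each to be one step of the machine, with the loop tests included in the choice of rule. Every step consumes one input letter. The state consists of $\sigma$, the position in the program and the state of the current checker. The machine stops if the checker stops or if a required symbol is missing.

The *size* of a call is the number $g\le\infty$ of consecutive tokens on top of $T_\sigma$ when it is entered. If $g$ is finite, its subcalls have sizes $0,1,\dots,g-1,g-1,\dots,1,0$, and each finds the token required at its Exit. By induction on $g$, unless the machine stops, the call restores all stacks except the input and lasts
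$$2+2\sum_{j<g}3^{j+1}=3^{g+1}-1$$
steps. Hence, in a call of any size, the $j$th and $(j+1)$st Advance are $3^{j+1}$ steps apart. When the input is a code of $a$, the letters received by the checker of this call therefore satisfy $a\in C_n(b)$.

Suppose $a\in E$. Enter $\mathrm{Call}(+)$ with $T_+$ filled with tokens. No checker ever stops, and the run is infinite.

Suppose $a\notin E$. Then an infinite run cannot enter a call of size at least $g(a)$. It remains to show that no infinite run, whatever its initial configuration, enters only calls of bounded size.

*Step 3: sizes are unbounded.* Assume that all calls entered in an infinite run have size at most $g_0$. Each of them returns and restores the working stacks. Call a step *outer* if it belongs to none of them.

Every full outer pass through loop 2 or loop 3 enters a call. Its size is the current number of tokens on top of $T_{-\sigma}$, which increases by one per pass in loop 2 and decreases by one per pass in loop 3. So both loops end, and there are infinitely many outer Exits.

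Let $n_i\le\infty$ be the number of tokens on top of $T_\sigma$ at the $i$th outer Exit. At that moment there are none on top of $T_{-\sigma}$, and the Exit uncovers at least one. The total number of tokens on top of $T_+$ and $T_-$ is unchanged by Advance, Retreat and completed calls. Thus $n_{i+1}\ge n_i+1$.

After the $i$th Exit the machine resumes loop 2 or loop 3 with the opposite sign. If $n_i\ge1$, in either case the next call has size at least $n_i-1$. For large $i$ this exceeds $g_0$, a contradiction. □

### 2.2. The stacks

On $\Omega=\mathbb C\setminus\{-1,1\}$ consider
$$(z^2-1)\frac{dw}{dz}=2izw+1.\tag{2.3}$$
Continuation of solutions along a loop based at $0$ defines an affine map of $w(0)$. This is the *monodromy* of the loop, and it depends only on the homotopy class.

**Lemma 2.3.** *There are a closed disc $D\subset\mathbb C$ and contractions $h_c$, $c\in\Sigma$, in the monodromy group of (2.3), such that the discs $h_c(D)$ are pairwise disjoint and lie in the interior of $D$.*

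*Proof.* The homogeneous equation has the solution $(z^2-1)^i$. So simple positive loops around $\pm1$ have monodromies $h_\pm$ with linear part $e^{-2\pi}$.

Their fixed points $w_\pm$ are distinct. Otherwise (2.3) would have a single valued solution on $\Omega$. By Gronwall's inequality it would grow at most like a power near $\pm1$ and $\infty$, and so it would be rational. A pole of order $n$ at $\pm1$ forces $-n=i$. The solution would thus be a polynomial, and it is not zero. If its degree is $n$, the terms of degree $n+1$ force $n=2i$, which is absurd.

Let $D$ have centre $(w_++w_-)/2$ and radius $|w_+-w_-|$. Since $\frac32e^{-2\pi}<\frac14$, the discs $h_\pm(D)$ are disjoint and interior to $D$. Take for the $h_c$ distinct compositions of $h_+$ and $h_-$ of one common length. □

For a word $p=c_1\dots c_n$ put $h_p=h_{c_1}\circ\dots\circ h_{c_n}$. The *address* of $w\in D$ is the longest word, finite or infinite, such that $w\in h_p(D)$ for each of its finite prefixes $p$. The points with infinite address form a compact set $\mathcal C$ in the interior of $D$, and every infinite word is an address. If the address of $w$ begins with $p$, then applying $h_{p^+}h_p^{-1}$ to $w$ replaces this prefix by $p^+$.

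For $|z|<1$, we denote by $\hat w$ the value at $0$ of the solution of (2.3) in the unit disc that passes through $(z,w)$.

### 2.3. The vector field

We use coordinates $(\vartheta,\tau,\xi,\theta)\in\mathbb T^d\times\mathbb T\times\mathbb T^d\times\mathbb T^{34}$.

**Lemma 2.4.** *There are a trigonometric vector field $Y$ on $\mathbb T^{2d+35}$, with flow $\Phi_t$, a relatively open subset $O$ of $\{\tau=0\}$, and a compact set $O_0\subset O$ such that:*

*(a) $Y_\vartheta=a(\xi)$, $Y_\tau=1$, $Y_\xi=0$, and $Y_{\theta_i}=0$ where $\theta_i=\frac12$;*

*(b) if $\Phi_n(y)\in O$ for all integers $n\ge0$, then $a(y)\in E$;*

*(c) every point of $E$ equals $a(y)$ for some $y$ with $\Phi_n(y)\in O_0$ for all integers $n\ge0$.*

*Proof.* We use two real registers $s,s'$ and a pair $(z_j,w_j)\in\mathbb C^2$ for each stack. We write these 34 real variables as $\tan\pi\theta_1,\dots,\tan\pi\theta_{34}$.

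*Step 1: a continuous model.* Number the states, and separately the rules, of the machine of Lemma 2.2 by distinct integers in $[1,n_0]$. For each rule $r$ and each $j$, choose a smooth loop $\ell_{r,j}:[0,1]\to\Omega$ with monodromy $h_{p^+_{r,j}}h_{p_{r,j}}^{-1}$, equal to $0$ outside a compact subset of $(\frac12,1)$.

Choose $\delta_0>0$ so that the closed $\delta_0$-neighbourhoods of the discs $h_p(D)$, $p\in\Sigma^k$, are disjoint. Then choose $0<\rho<\frac18$ so small that:

- all the loops stay at distance greater than $2\rho$ from $\pm1$;
- $|w-\hat w|\le\delta_0$ whenever $|z|\le2\rho$ and $\hat w\in D$.

There are continuous functions $R(s,w)$ and $S(s')$ with values in $[1,n_0]$, and continuous functions $\Lambda_j(\tau,s')$ vanishing for $\tau\in[0,\frac12]$, such that for every rule $r$:

- $R=r$ if $|s-s_r|\le\frac14$ and $\operatorname{dist}(w_j,h_{p_{r,j}}(D))\le\delta_0$ for all $j$;
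- $S=s_r^+$ and $\Lambda_j=\dot\ell_{r,j}(\tau)$ if $|s'-r|\le\frac14$.

Fix $M$ with $(n_0+1)e^{-M}\le\rho/4$. Let $\chi_1,\chi_2\ge0$ be continuous functions of integral $M$, supported in $(0,\frac12)$ and $(\frac12,1)$ respectively. The model is
$$\dot s'=\chi_1(\tau)(R-s'),\qquad \dot s=\chi_2(\tau)(S-s),\qquad \dot z_j=-\chi_1(\tau)z_j+\Lambda_j,\tag{2.4}$$
$$(z_j^2-1)\,\dot w_j=(2iz_jw_j+1)\,\dot z_j.\tag{2.5}$$

Let $O$ be the set of points with $\tau=0$ such that, for some rule $r$ and all $j$,
$$|s-s_r|<\rho,\quad 0<s'<n_0+1,\quad|z_j|<\rho,\quad\hat w_j\in\operatorname{int}h_{p_{r,j}}(D),\quad\|\vartheta-\omega(r)\|<\tfrac1{30}.$$
This rule is unique. Define $O_0$ in the same way by the conditions
$$|s-s_r|\le\tfrac\rho2,\quad \tfrac12\le s'\le n_0+\tfrac12,\quad|z_j|\le\tfrac\rho2,\quad\hat w_j\in h_{p_{r,j}}(\mathcal C),\quad\|\vartheta-\omega(r)\|\le\tfrac1{60}.$$

*Step 2: stability.* Put $\varepsilon=\rho/8$. Consider a curve that starts in $O$ with rule $r$, satisfies (2.5) exactly, and satisfies each equation of (2.4) with error at most $\varepsilon$.

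On $[0,\frac12]$ we have $|s-s_r|\le\rho+\varepsilon$ and $|z_j|\le\rho+\varepsilon$. So $\hat w_j$ is constant and $R=r$. At time $\frac12$, both $|s'-r|$ and $|z_j|$ are at most $\rho/4+\varepsilon$. On $[\frac12,1]$ it follows that $|s'-r|\le\rho/2$, and hence that $|z_j-\ell_{r,j}|\le\rho/2$ and $S=s_r^+$.

The path $z_j$, closed up by segments to $0$, is therefore homotopic to $\ell_{r,j}$ in $\Omega$. We obtain
$$|s(1)-s_r^+|\le\tfrac\rho2,\quad|s'(1)-r|\le\tfrac\rho2,\quad|z_j(1)|\le\tfrac\rho2,\quad\hat w_j(1)=h_{p^+_{r,j}}h_{p_{r,j}}^{-1}\big(\hat w_j(0)\big).\tag{2.6}$$
The last identity has no error term.

Let $\mathcal R$ be the compact set where $s,s'\in[-1,n_0+2]$, each $z_j$ is within $2\rho$ of the union of the loops, and $|w_j|\le R_0$. On $\mathcal R$ the equations give $|\dot w_j|\le C(1+|w_j|)$, with $C$ independent of $R_0$. For large $R_0$, the estimates above keep the curve in the interior of $\mathcal R$ on $[0,1]$. By a first exit time argument, it is enough to know the error bound on $\mathcal R$.

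*Step 3: polynomial approximation.* Let $\varrho=\prod_{i=1}^{34}\cos^2\pi\theta_i$. The product of $\varrho$ with a rational polynomial of degree at most two in the variables $\tan\pi\theta_i$ is a rational trigonometric polynomial. Set
$$\dot s=\pi G,\quad\dot s'=\pi G',\quad\dot z_j=\pi\varrho\,G_j\,(z_j^2-1),\quad\dot w_j=\pi\varrho\,G_j\,(2iz_jw_j+1),\tag{2.7}$$
where $G,G',\operatorname{Re}G_j,\operatorname{Im}G_j$ are rational trigonometric polynomials in $(\tau,\theta)$.

Equation (2.5) holds for every such choice. Since $\varrho(z_j^2-1)$ does not vanish on $\mathcal R$, the Weierstrass theorem lets us choose these polynomials so that (2.4) holds with error at most $\varepsilon$ on $\mathbb T\times\mathcal R$. We have
$$\dot\theta_i=\pi^{-1}\cos^2(\pi\theta_i)\,\frac d{dt}\tan\pi\theta_i.$$
So (2.7), together with $\dot\vartheta=a(\xi)$, $\dot\tau=1$ and $\dot\xi=0$, extends to a trigonometric vector field $Y$ on the whole torus. It satisfies (a).

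*Step 4: orbits and runs.* Suppose $\Phi_n(y)\in O$ for all $n\ge0$. By (2.6), the integer nearest to $s$ and the addresses of the $\hat w_j$ evolve according to the rules. If some initial addresses are finite, extend them arbitrarily. The same rules still apply, and we get an infinite run. Its input letters satisfy $\|\omega_n-\vartheta(0)-na(y)\|<\frac1{30}$. Lemma 2.2 now gives (b).

Given $a\in E$, choose $\omega_n\in\Delta$ with $\|\omega_n-na\|\le\frac1{60}$, and take an infinite run with this input. Let $y$ have $\vartheta=\tau=z_j=0$, $s'=1$ and $a(\xi)=a$. Let $s$ be the initial state, and let $w_j\in\mathcal C$ have the initial stacks as addresses. By (2.6) and induction, $\Phi_n(y)\in O_0$ for all $n\ge0$. This is (c). □

### 2.4. The Lagrangian

The orbits that leave $O$ will be forced to wind around one more circle, and this winding will be penalized.

*Proof of Theorem 2.1.* Put
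$$\mathcal K=\{\Phi_t(y):\ 0\le t\le1,\ \Phi_n(y)\in O_0\text{ for all }n\ge0\},\qquad\mathcal B=\{\tau=0\}\setminus O.$$
These sets are compact and disjoint, and $\mathcal K$ is forward invariant. For small $\delta>0$, the compact set $\mathcal B_\delta=\bigcup_{0\le t\le\delta}\Phi_t(\mathcal B)$ is still disjoint from $\mathcal K$. Choose a rational trigonometric polynomial $\psi$ with
$$\psi>0\ \text{ everywhere},\qquad\psi<1\ \text{ on }\mathcal K,\qquad\psi>1+1/\delta\ \text{ on }\mathcal B_\delta.$$
Add a coordinate $\phi\in\mathbb T$, with unit vector $e_\phi$, and define for $x=(y,\phi)$
$$X(x)=\big(Y(y),\ \psi(y)+\sin2\pi\phi\big),\qquad L(x,v)=\tfrac12|v-X(x)|^2+\tfrac14v_\phi.\tag{2.8}$$
This Lagrangian is trigonometric.

Let $\kappa(\phi)=\max(\sin2\pi\phi,0)^2$. It has mean $\frac14$, so $u_0(\phi)=\int_0^\phi(\frac14-\kappa)$ is periodic. It is also $C^1$ and computable. We have
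$$L-\nabla u_0\cdot v=\tfrac12|v-X+\kappa e_\phi|^2+\kappa\big(X_\phi-\tfrac12\kappa\big).$$
Where $\kappa>0$ we have $X_\phi>\sin2\pi\phi\ge\kappa$, so the last term is positive. Hence condition 1 of Definition 2.1 holds with $Z=\{\frac12\le\phi\le1\}$. Condition 2 is clear.

We check condition 3. If an orbit passes over $\mathcal B$, then $\dot\phi>1/\delta$ for a time $\delta$. So $\phi$ makes a full turn and the orbit leaves $Z$. A forward orbit contained in $Z$ thus meets $\{\tau=0\}$ only over $O$, and $a\in E$ on it by Lemma 2.4(b).

Conversely, take $y$ as in Lemma 2.4(c). Its forward orbit stays in $\mathcal K$, where $0<\psi<1$. Along it, $\dot\phi>0$ at $\phi=\frac12$ and $\dot\phi<0$ at $\phi=\frac34$. So the forward orbit of $(y,\frac12)$ stays in $Z$. Thus $L$ realizes $E$.

Finally, along an orbit in $Z$ the lifts of $\xi$ and $\phi$ are bounded. So are the lifts of the $\theta_i$, because each hypersurface $\{\theta_i=\frac12\}$ is invariant. The corresponding components of the rotation vector of a minimizing measure vanish. Since $\dot\vartheta=a$ and $\dot\tau=1$, we get (2.1). □

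## 3. Consequences for the approximation of Mather's problem

Fix disjoint computably enumerable sets $A_0,A_1$ of positive integers such that no decidable set contains $A_1$ and is disjoint from $A_0$. Such pairs exist [21]. With $d=1$, let
$$E_*=\Big\{\tfrac1{100}\sum_{n\ge1}c_n4^{-n}\ :\ c_n\in\{0,1\},\ \ c_n=i\text{ whenever }n\in A_i\Big\}.$$
This set is effectively closed: we enumerate the gaps of the Cantor set, and remove the intervals with a wrong digit as the elements of $A_0$ and $A_1$ appear. It has no computable point, since the digits of such a point would separate $A_0$ from $A_1$. It has more than one point, since $A_0\cup A_1$ cannot contain every positive integer.

Let $L_*$ be the trigonometric Lagrangian on $\mathbb T^{38}$ given by Theorem 2.1 for $E_*$.

**Theorem 3.1.** *Let $L$ realize $E_*$, for instance $L=L_*$. There is no algorithm which, given $n$, returns a rational measure within $W_1$-distance $1/n$ of the projection of some minimizing measure, even if that measure is allowed to depend on $n$. There is also no algorithm which returns a rational point within $1/n$ of the Mather set.*

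*For $L_*$ there is $Q\in\mathbb Q^{38}$ such that every solution of (1.2) is a minimizing measure, so the first conclusion applies to (1.2) as well.*

*Proof.* The $2^n$ intervals of generation $n$ of the Cantor set are at least $4^{-n}/150$ apart. Let $f_n$ equal the digit $c_n$ on each of them, be affine between them, and be constant on the two remaining half-lines. The functions $f_n\circ a$ are computable uniformly in $n$, with Lipschitz constant at most $150\cdot4^n$. If a probability measure $\nu$ is concentrated on $\{a\in E_*\}$, then $\int f_n\circ a\,d\nu=i$ for $n\in A_i$.

By Lemma 2.1, either algorithm would give, for each $n$, a rational measure $\nu_n$ within $4^{-n}/1000$ of such a $\nu$. In the second case both measures are Dirac masses. Then
$$\Big|\int f_n\circ a\,d\nu_n-i\Big|\le0.15\qquad\text{for }n\in A_i.$$
Compute a rational number within $0.1$ of this integral and compare it with $\frac12$. This decides a set that separates $A_1$ from $A_0$, a contradiction.

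For the last statement, take a rational $q$ between two points of $E_*$, and let $Q=(q,1,0,\dots,0)$. By Lemma 2.1 and (2.1), a convex combination of two minimizing measures has rotation vector $Q$. Hence $\beta(Q)=0=\min\beta$. □

In particular, let $\nu_n$ be any computable sequence of rational measures, for example one obtained by solving numerically the linear programs of [12] or [2] for $L_*$. Let $r_n\to0$ be any computable sequence of positive rationals. Then the distance from $\nu_n$ to the set of projected minimizing measures exceeds $r_n$ for infinitely many $n$. This is compatible with convergence, but it excludes every computable rate.

### 3.1. The Hamilton-Jacobi equation

**Theorem 3.2.** *Let $L$ realize $E_*$, for instance $L=L_*$. Then $H(x,\nabla u)=0$ has viscosity solutions on the torus, and none of them is computable.*

*Proof.* Solutions exist by (F3), since $\alpha(0)=0$. Let $u$ be one, and let $m(\xi)$ be the minimum of $u-u_0$ over all coordinates other than $\xi$. We view $m$ as a continuous periodic function on $\mathbb R$.

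We claim that $a(\xi_0)\in E_*$ at every local minimum $\xi_0$ of $m$, strict or not. Take a point $x_0$ over $\xi_0$ where the minimum is attained, and a curve $\gamma$ ending at $x_0$ as in (F3). Then
$$(u-u_0)(x_0)-(u-u_0)(\gamma(-t))=\int_{-t}^0\big(L(\gamma,\dot\gamma)-\nabla u_0(\gamma)\cdot\dot\gamma\big).$$
The integrand is nonnegative. The left side is nonpositive as long as the $\xi$-coordinate of $\gamma$ stays near $\xi_0$. During that time $\gamma$ is therefore an orbit of $X$ in $Z$, and $\xi$ is constant. Hence $\gamma$ is an orbit in $Z\cap\{\xi=\xi_0\}$ for all negative times. Any limit point of $\gamma$ at $-\infty$ has its whole orbit in this set, and the claim follows.

Suppose that $u$ is computable. Then $m$ can be evaluated to any accuracy at rational points. Since $E_*$ has no computable point, $m$ has no rational local minimum. So it is constant on no interval.

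Call a triple of rationals $l<c<r$ a *bracket* if $m(c)<\min(m(l),m(r))$. Brackets exist because $m$ is periodic and not constant. Each contains a local minimum.

Given a bracket, suppose that $[c,r]$ is the longer of its two parts; the other case is symmetric. By a parallel search we find a rational $c'$ in the middle third of $[c,r]$ with $m(c')\ne m(c)$, together with the sign of the difference. If $m(c')>m(c)$, we pass to $(l,c,c')$. Otherwise we pass to $(c,c',r)$.

In the first case the length is multiplied by at most $\frac56$. In the second, the new central point lies in the middle third, so the next step multiplies the length by at most $\frac56$. The brackets thus shrink to a computable number $\xi_\infty$, which is a limit of local minima. Then $a(\xi_\infty)$ is a computable point of $E_*$, a contradiction. □

The dual linear program of [7,12] asks only for subsolutions. For $L_*$ it has the computable solution given by $u_0$. So an exact optimal value and an explicit dual solution do not suffice to recover a minimizing measure or a viscosity solution.

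### 3.2. The flats

**Theorem 3.3.** *For a nonempty compact convex set $K\subset\mathbb R^d$ the following are equivalent:*

*(i) $K$ is effectively closed;*

*(ii) $\mathcal F(L)=K\times\{e\}$ for some $N\ge d$, some trigonometric Lagrangian $L$ on $\mathbb T^N$ and some $e\in\mathbb Z^{N-d}$.*

*In (ii) one can take $N=2d+36$.*

*Proof.* Assume (i), and choose a positive integer $\lambda$ with $K/\lambda\subset I$. Let $L$ be given by Theorem 2.1 for $E=K/\lambda$. By Lemma 2.1, (2.1) and convexity, its flat is $E\times\{(1,0,\dots,0)\}$. The Lagrangian $\lambda^2L(x,v/\lambda)$ is trigonometric, and its flat is $K\times\{(\lambda,0,\dots,0)\}$.

Assume (ii). In (F1) it suffices to use rational trigonometric polynomials $u$. So we can enumerate the rational pairs $(P,r)$ with $r>\alpha(P)$. In (F2) it suffices to use polygonal curves with rational vertices and times. So we can enumerate the rationals $r'<\alpha(0)$.

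Now $Q\notin\partial\alpha(0)$ exactly when $P\cdot Q>r-r'$ for some such $P,r,r'$. Restricting to $Q=(q,e)$ and listing the rational boxes on which one of these inequalities holds, we enumerate the complement of $K$. □

**Corollary 3.1.** *A real number is the right derivative at $0$ of $t\mapsto\alpha(t,0,\dots,0)$, for some trigonometric Lagrangian on $\mathbb T^{38}$, if and only if it is the infimum of a computable sequence of rationals. For some such Lagrangian the set $\{Q\in\mathbb Q^{38}:\beta(Q)=0\}$ is undecidable.*

*Proof.* The derivative equals $\inf_{t>0}(\alpha(t,0,\dots,0)-\alpha(0))/t$, which has the stated form by the enumerations above. It also equals the largest first coordinate of a point of $\mathcal F(L)$.

Conversely, if $s$ is such an infimum and $r<s$ is rational, then $[r,s]$ is effectively closed and Theorem 3.3 applies. The Lagrangian constructed there has $\min\beta=0$. For the noncomputable number $s=-\sum_{n\in A_1}4^{-n}$, the set of rationals in $[r,s]$ is undecidable. □

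### 3.3. Mechanical Lagrangians

**Theorem 3.4.** *There are a dimension $N'$, a vector $P\in\mathbb Q^{N'}$ and a real analytic function $V$ on $\mathbb T^{N'}$ such that $\frac12|v|^2-V(x)-P\cdot v$ realizes $E_*$. The function $V$ is a finite expression in the coordinates, rational numbers and $\pi$, formed with the four arithmetic operations, $\sin$ and $\cos$.*

*In particular, no projected minimizing measure of this Lagrangian is computable, and the cell problem*
$$\tfrac12|P+\nabla u|^2+V=0$$
*has viscosity solutions but no computable one.*

*Proof.* Let $X,Z,\kappa,u_0$ be those of $L_*$. We first turn $X$, up to a time change, into the gradient of a closed form along a submanifold.

Consider the finite family of functions
$$f(x)=\frac1{2\pi}e^{2\pi ik\cdot x}\big(1+\zeta e^{2\pi in\cdot x}\big).$$
Here $n$ ranges over the frequencies of $X$, $k$ is zero or a coordinate vector, and $\zeta^4=1$. Summation over $\zeta$ cancels the cross terms, so
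$$\sum_f\operatorname{Re}(Xf\,d\bar f)=(BX)\cdot dx$$
for a constant integer matrix $B$. Moreover,
$$2\pi\operatorname{Im}(\bar f\,df)=\big(1+\operatorname{Re}(\zeta e^{2\pi in\cdot x})\big)\,(2k+n)\cdot dx.$$
Taking differences in $\zeta$ and in $k$, we see that the rational span of these forms contains every $\operatorname{Re}(\zeta e^{2\pi in\cdot x})\,dx_j$. So there are integers $m_f$ and a rational $c>0$ with
$$\sum_f2\pi c\,m_f\operatorname{Im}(\bar f\,df)=-(X+BX)\cdot dx.$$

Add an angle $y_0$, and put $\bar x=(x,y_0)$ and $\bar X=(X,c)$. Let $F_1,\dots,F_l$ be the real and imaginary parts of the functions $f(x)e^{2\pi im_fy_0}$. The preceding identities say that the $dx$-components cancel in
$$\bar X\cdot d\bar x+\sum_j(\bar XF_j)\,dF_j=\lambda\,dy_0.\tag{3.1}$$
Evaluating on $\bar X$ gives $c\lambda=|\bar X|^2+\sum_j(\bar XF_j)^2$, so the function $\lambda$ is positive.

Add angles $y_1,\dots,y_l$, and define
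$$W=\frac1{2\pi\lambda}\sum_j(\bar XF_j)\sin2\pi(y_j-F_j),\qquad U=\sum_j\big(1-\cos2\pi(y_j-F_j)\big),\qquad X'=e_{y_0}+\nabla W.$$
On the graph $\Gamma=\{U=0\}$ we have $dW=\lambda^{-1}\sum_j(\bar XF_j)(dy_j-dF_j)$. By (3.1), $X'=\lambda^{-1}(\bar X,\bar XF)$ there. So $X'$ is tangent to $\Gamma$, and its orbits in $\Gamma$ are the lifts of the orbits of $X$, up to a time change.

Since $X_\phi>0$ for $0\le\phi\le\frac12$, there is a rational $\eta>0$ such that $X'_\phi\ge\eta$ for these $\phi$ in a neighbourhood of $\Gamma$. For a positive integer $C$ put
$$V=-\tfrac12|X'|^2-CU,\qquad P=e_{y_0}-\tfrac\eta4e_\phi.$$
Then
$$\tfrac12|v|^2-V-P\cdot v-\nabla(W+\eta u_0)\cdot v=\tfrac12|v-X'+\eta\kappa e_\phi|^2+\eta\kappa\big(X'_\phi-\tfrac12\eta\kappa\big)+CU.$$
In that neighbourhood the middle term is at least $\frac12\eta^2\kappa$. Outside it, the last two terms have a positive sum when $C$ is large. So the right side is nonnegative, and it vanishes exactly when $v=X'$ and the base point lies in $Z'=\Gamma\cap\{\frac12\le\phi\le1\}$.

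Definition 2.1 therefore holds with $X'$, $Z'$ and $W+\eta u_0$. The remaining statements follow from Theorems 3.1 and 3.2. □

The dimension 38 has not been optimized, and the examples are far from generic, since their minimizing measures are not unique. We do not know the least dimension in which Theorem 3.1 holds for a trigonometric Lagrangian. Nor do we know whether the potential in Theorem 3.4 can be a rational trigonometric polynomial.
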